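\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\one}{\hat{\mathbf 1}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\id}{id}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Radial characteristic functions with zero interaction]{On radial characteristic functions with zero probability interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each lower set of a partition lattice defines a probability interaction. Guella proved that none of these interactions vanishes on a radial characteristic function generated by a Bernstein function with unbounded nonlinear part. We determine how far this result extends. A scale mixture of centered isotropic Gaussians has zero interaction, for some lower set in some dimension, if and only if it has finitely many components and the total weight of every nonempty set of components is the reciprocal of an algebraic integer. More generally, we find all continuous radial profiles with value one at the origin that solve an interaction equation. It follows that the growth hypothesis on a nonlinear Bernstein function can be dropped. On the other hand, for every $q\geq2$ there are indecomposable mixtures with $q$ components and zero interaction. They require dimension at least $2q-1$, and their weights are dense in the simplex. The lower sets that we construct depend on the weights and need not be permutation invariant. For the Lancaster and Streitberg lattices, at most two components are possible.
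\end{abstract}

\keywords{Partition lattices; Probability interactions; Gaussian scale mixtures; Bernstein functions; Cumulants; Algebraic integers}
\subjclass[2020]{62H20; 06A07; 60E10; 39B22; 11R04}

\maketitle
\tableofcontents

\section{Introduction}

A probability measure $P$ on a product of $n$ spaces can be compared with the products $P_\pi$ of its marginals along the partitions $\pi$ of the coordinates. The interactions of Lancaster \cite{Lancaster} and Streitberg \cite{Streitberg} are integer combinations of these products, and they are the basis of kernel tests for higher-order dependence \cite{Sejdinovic,Liu}. Both come from the M\"obius function of a lower set of the partition lattice, and Guella \cite{Guella} studies the interaction $T[P]$ of an arbitrary lower set $T$. In general, $T[P]=0$ does not force $P$ to factorize, see \cite{Sejdinovic} and \cite[Lemma 3.7]{Guella}. One therefore looks for classes of distributions in which it does.

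Two such classes are given in \cite[Theorems 7.3 and 7.4]{Guella}, and both work for every lower set. One consists of the Gaussian distributions. The other consists of the distributions with characteristic function $e^{-\beta(\|t\|^2)}$, where the Bernstein function $\beta$ is either linear or differs from its linear part by an unbounded function. The members of the second class are Gaussian scale mixtures
\[
P^n_\nu:=\int_{[0,\infty)}N(0,2rI_n)\,d\nu(r).
\]
By Schoenberg's theorem \cite{Schoenberg}, these mixtures account for all radial functions that are characteristic functions in every dimension. Such a mixture factorizes only when $\nu$ is a point mass. This suggests that zero interaction might single out the Gaussians among all scale mixtures, as independence does in Maxwell's theorem.

We show that there are exceptions, and that they are described by an arithmetic condition. There exist $n\geq2$ and a lower set $T$ with $T[P^n_\nu]=0$ if and only if $\nu$ has finite support and
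\[
1/\nu(E)\ \text{ is an algebraic integer whenever }\nu(E)>0.
\]
This is a special case of Theorem \ref{main}, which finds all continuous $\varphi:[0,\infty)\to\C$ with $\varphi(0)=1$ for which $\varphi(\|t\|^2)$ solves some interaction equation.

The necessity of the condition extends the result of \cite{Guella} to all Bernstein functions vanishing at zero, and to all mixing measures with infinite support. Its proof also shows that a mixture with $q$ components can have zero interaction only if $n\geq2q-1$. The sufficiency is the main part of the paper. It produces indecomposable mixtures with zero interaction having any number $q\geq2$ of components, any prescribed distinct variances, and weights as close as we wish to any prescribed ones. The dimension and the lower set depend on the weights. We give no upper bound for the dimension, and we do not know whether the lower set can be taken invariant under permutations.

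The construction has two steps. First, the arithmetic condition yields an identity with integer coefficients that expresses a joint moment through moments of lower order. Second, we show that, for a normalized linear functional on a finite-dimensional commutative algebra, the existence of such an identity implies the existence of one whose coefficients are the M\"obius function of a lower set.

Some ingredients have predecessors. The interaction equation makes $\varphi(s_1+\ldots+s_n)$ a decomposable function in the sense of Shulman \cite{Shulman} and Laczkovich \cite{Laczkovich}. The fact that this leads to exponential polynomials is due to them, and we include a short proof of the case we need. Over $\C$, the weighted power sums $\sum_ap_ax_a^j$ generate a finitely generated algebra exactly when no nonempty set of weights has sum zero, see \cite{SergeevVeselov} and \cite[Proposition 3.1]{EtingofRains}. The related trace identities are studied over fields in \cite{Berele,Ioppolo}. Our first step is a multilinear counterpart over $\Z$ of this finite generation. It does not follow by polarization, which introduces factorials. The second step uses a theorem of Krivine \cite{Krivine}. It also borrows from design theory the strategy of starting from a signed solution and removing overlaps by random local replacements, see \cite{Keevash}.

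Section \ref{prelim} translates the problem into the language of cumulants, and Section \ref{obstruction} proves the necessary condition. The two steps of the construction occupy Sections \ref{integer} and \ref{construction}. The characterization and its probabilistic consequences are in Section \ref{radial}.

\section{Lower sets, cumulants and exponential polynomials}\label{prelim}

Let $[n]:=\{1,\ldots,n\}$. For a finite set $X$, we write $\Pi(X)$ for the set of its partitions, where $\sigma\leq\pi$ means that $\sigma$ refines $\pi$, and $|\pi|$ for the number of blocks of $\pi$. The largest element of $\Pi_n:=\Pi([n])$ is denoted by $\one_n$.

Let $n\geq2$. As in \cite[Definition 3.2]{Guella}, a \emph{lower set} is a set $T\subseteq\Pi_n$ containing $\one_n$ such that $T^-:=T\setminus\{\one_n\}$ is nonempty and closed under refinement. Its M\"obius coefficients are the integers $\mu_T(\pi)$, $\pi\in T$, determined by
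\begin{equation}\label{mobius}
\mu_T(\one_n)=1,\qquad \sum_{\pi\in T,\ \pi\geq\sigma}\mu_T(\pi)=0\quad(\sigma\in T^-).
\end{equation}
The Streitberg lattice is $\Pi_n$ itself. The Lancaster lattice $\Lambda^n_n$ consists of $\one_n$ and the partitions that have a singleton block.

The interaction of a probability measure $P$ on $\R^n$ is $T[P]:=\sum_{\pi\in T}\mu_T(\pi)P_\pi$. If $P$ has characteristic function $\varphi(\|t\|^2)$, then taking Fourier transforms, as in \cite[Lemma 7.1]{Guella}, shows that $T[P]=0$ is equivalent to
\begin{equation}\label{radialeq}
\sum_{\pi\in T}\mu_T(\pi)\prod_{F\in\pi}\varphi\Big(\sum_{i\in F}s_i\Big)=0,\qquad s_1,\ldots,s_n\geq0.
\end{equation}
We study this equation for all continuous $\varphi:[0,\infty)\to\C$ with $\varphi(0)=1$.

\textbf{Cumulants:} Let $A$ be a commutative unital $\C$-algebra and let $L:A\to\C$ be linear, with $L(1)=1$. For variables $g_i\in A$, $i\in X$, and $\pi\in\Pi(X)$, put
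\[
g_F:=\prod_{i\in F}g_i,\qquad g_\emptyset:=1,\qquad L_\pi:=\prod_{F\in\pi}L(g_F).
\]
The cumulant $\kappa_F$ is the coefficient of $\prod_{i\in F}z_i$ in the formal series $\log L(\exp\sum_iz_ig_i)$, and we set $K_\sigma:=\prod_{F\in\sigma}\kappa_F$. Both $L_\pi$ and $K_\sigma$ are multilinear forms in the $g_i$. The exponential formula gives the usual relation (see \cite{Speed})
\begin{equation}\label{momcum}
L_\pi=\sum_{\sigma\leq\pi}K_\sigma.
\end{equation}
We have $\kappa_{\{i\}}=L(g_i)$, and for $|F|\geq2$ the value of $\kappa_F$ does not change when scalars are added to the $g_i$. For a lower set $T$ we define $T[L]:=\sum_{\pi\in T}\mu_T(\pi)L_\pi$.

\begin{lemma}\label{cumulantform}
Every lower set $T\subseteq\Pi_n$ satisfies $T[L]=\sum_{\sigma\in\Pi_n\setminus T^-}K_\sigma$.
\end{lemma}

\begin{proof}
By Equation \ref{momcum}, the coefficient of $K_\sigma$ is the sum of $\mu_T(\pi)$ over the $\pi\in T$ with $\pi\geq\sigma$. If $\sigma\in T^-$, this sum is zero by Equation \ref{mobius}. Otherwise its only term is $\mu_T(\one_n)=1$.
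\end{proof}

\textbf{Exponential polynomials:} Suppose that $\varphi(0)=1$ and
\begin{equation}\label{exppol}
\varphi(s)=\sum_{a=1}^qQ_a(s)e^{-r_as},
\end{equation}
with distinct $r_a\in\C$ and nonzero polynomials $Q_a$. This representation is unique. We call $p_a:=Q_a(0)$ the \emph{weights} of $\varphi$, and write $p_E:=\sum_{a\in E}p_a$ for $E\subseteq[q]$. With $d_a:=\deg Q_a$, define
\begin{equation}\label{model}
A_a:=\C[x]/(x^{d_a+1}),\qquad A:=A_1\times\ldots\times A_q,
\end{equation}
and let $L$ send the element $x^j$ of the factor $A_a$ to $Q_a^{(j)}(0)$. We denote the components of $g\in A$ by $g(a)$. The element with components $1$ on $E$ and $0$ elsewhere is denoted by $\varepsilon_E$. Thus $L(\varepsilon_E)=p_E$ and $L(1)=1$. The pair $(A,L)$ does not depend on the exponents $r_a$.

\begin{lemma}\label{translation}
The function in Equation \ref{exppol} satisfies Equation \ref{radialeq} if and only if $T[L]=0$ on $A^n$.
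\end{lemma}

\begin{proof}
Let $\xi\in A$ have components $x-r_a$. Then $L(e^{s\xi})=\varphi(s)$, so Equation \ref{radialeq} says that $T[L]$ vanishes at $(e^{s_1\xi},\ldots,e^{s_n\xi})$. The elements $e^{s\xi}$, $s\geq0$, span $A$, because their coordinates $s^je^{-r_as}/j!$ are linearly independent functions of $s$. The claim follows by multilinearity.
\end{proof}

\section{An arithmetic obstruction}\label{obstruction}

The first lemma is a case of the results on decomposable functions in \cite{Shulman,Laczkovich}. The special form of our equation allows a direct argument.

\begin{lemma}\label{isexppol}
Let $\varphi:[0,\infty)\to\C$ be continuous with $\varphi(0)=1$. If $\varphi$ satisfies Equation \ref{radialeq} for some lower set $T\subseteq\Pi_n$, then it has the form in Equation \ref{exppol}.
\end{lemma}

\begin{proof}
Fix $h>0$ and define a functional $L^h$ on $\C[x]$ by $L^h(x^j):=\varphi(jh)$. By multilinearity, $T[L^h]=0$. Choose successively nonzero polynomials $g_1,\ldots,g_{n-1}$, with $\deg g_i\leq2^{i-1}$, such that $L^h(g_ig_F)=0$ for all $F\subseteq[i-1]$. This is possible, since it imposes $2^{i-1}$ linear conditions on $2^{i-1}+1$ coefficients.

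Every $\pi\neq\one_n$ has a block contained in $[n-1]$. Hence $T[L^h]=0$ reduces to $L^h(g_{[n-1]}g_n)=0$ for all $g_n\in\C[x]$. So $L^h$ vanishes on an ideal of codimension less than $N:=2^{n-1}$, and the matrix $(\varphi(ih+jh))_{i,j\geq0}$ has rank less than $N$.

As $h$ is arbitrary, $\det(\varphi(s_i+t_j))_{i,j=1}^N=0$ for all rational $s_i,t_j\geq0$, and by continuity for all $s_i,t_j\geq0$. Therefore the translates $\varphi(\cdot+t)$, $t\geq0$, span a finite-dimensional space. The translations act on it as a continuous semigroup of matrices, which must be $e^{tM}$ for some matrix $M$. Since $\varphi(t)=(e^{tM}\varphi)(0)$, the Jordan form of $M$ gives the result.
\end{proof}

\begin{definition}
Complex weights $p_1,\ldots,p_q$ with sum $1$ are admissible if, for every nonempty $E\subseteq[q]$, the number $p_E$ is nonzero and $1/p_E$ is an algebraic integer.
\end{definition}

\begin{theorem}\label{necessary}
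If the function in Equation \ref{exppol} satisfies Equation \ref{radialeq} for a lower set $T\subseteq\Pi_n$, then its weights are admissible. If, in addition, the weights are positive, then $n\geq2q-1$.
\end{theorem}

\begin{proof}
The polynomial $\chi_T(z):=\sum_{\pi\in T}\mu_T(\pi)z^{|\pi|-1}$ has integer coefficients, degree at most $n-1$ and constant term $1$. Let $E\neq\emptyset$. Since the $Q_a$ are nonzero, some $g\in\varepsilon_EA$ has $L(g)\neq0$. By Lemma \ref{translation},
\[
0=T[L](g,\varepsilon_E,\ldots,\varepsilon_E)=L(g)\chi_T(p_E).
\]
Thus $p_E$ is a root of $\chi_T$. In particular $p_E\neq0$, and $1/p_E$ is a root of the monic integer polynomial $z^{n-1}\chi_T(1/z)$.

Now let the weights be positive, with $q\geq2$. If all of them are rational, then $p_a$ and $1-p_a$ are reciprocals of integers, which forces $p_a=1/2$ and $q=2$. In this case $\chi_T$ has the roots $1/2$ and $1$, so $n\geq3$.

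Otherwise, take a $\Q$-linear map $\theta:\R\to\R$ with $\theta(1)=0$ that does not vanish on all the weights. Order them so that $\theta(p_1)\geq\ldots\geq\theta(p_q)$. These values add up to zero, so $\theta(p_{[j]})>0$ and $\theta(1-p_{[j]})<0$ for $1\leq j<q$. Hence the numbers $p_{[j]}$ and $1-p_{[j]}$, together with $1$, are $2q-1$ distinct roots of $\chi_T$, and $n\geq2q$.
\end{proof}

\section{Moment identities with integer coefficients}\label{integer}

In this section $(A,L)$ is the pair in Equation \ref{model}, and its weights are admissible. Let $\mathcal O$ be the ring of integers of a Galois number field containing the weights. Then $1/p_E\in\mathcal O$ for every $E\neq\emptyset$.

We begin with all the factors of $A$ merged into one, and separate them one at a time. For $E\neq\emptyset$, let $A^E$ be the subalgebra of those $g\in A$ whose components $g(a)$, $a\in E$, are all equal to the same scalar. Denoting this scalar by $e_E(g)$ defines a homomorphism $e_E:A^E\to\C$. We also set $A^\emptyset:=A$ and $e_\emptyset:=\id_A$.

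\begin{lemma}\label{merge}
For every $E\subseteq[q]$ there are $N\geq1$ and coefficients $c_\pi\in\mathcal O$ such that
\begin{equation}\label{monic}
e_E(g_{[N]})+\sum_{\emptyset\neq G\subseteq[N]}\ \sum_{\pi\in\Pi(G)}c_\pi\,e_E(g_{[N]\setminus G})\prod_{F\in\pi}L(g_F)=0
\end{equation}
for all $g_1,\ldots,g_N\in A^E$.
\end{lemma}

\begin{proof}
We use downward induction on $|E|$. For $E=[q]$ we have $A^E=\C1$, and the identity is $e_E(g_1)-L(g_1)=0$.

Let $\emptyset\neq E\neq[q]$ and write $e:=e_E$. By a \emph{remainder} we mean an $\mathcal O$-linear combination of products
\[
g_{F_0}\,e(g_{F_1})\,L(g_{G_1})\cdots L(g_{G_j}),\qquad j\geq1,
\]
in which every variable under consideration occurs exactly once and the sets $G_i$ are nonempty. The sets $F_0$ and $F_1$ may be empty.

Fix $b\notin E$, and put $E':=E\cup\{b\}$ and $\rho:=1+2\max_ad_a$. Given $g_0,\ldots,g_\rho\in A^E$, consider the following elements of $A\otimes A$:
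\[
u_0:=e(g_0)\,1\otimes1,\qquad u_i:=g_i\otimes1\quad(1\leq i\leq\rho),\qquad v_i:=1\otimes g_i\quad(0\leq i\leq\rho).
\]
Define
\begin{equation}\label{defh}
h:=\prod_{i=0}^\rho u_i-\prod_{i=0}^\rho(u_i-v_i)\in A\otimes A,\qquad y:=e(g_0)g_1\cdots g_\rho\in A.
\end{equation}
For $a\in E$, the second product in $h$ vanishes in $A_b\otimes A_a$, because $u_0-v_0$ does. It also vanishes in $A_b\otimes A_b$. Indeed, the $\rho$ factors with $i\geq1$ belong to the maximal ideal of this local algebra, and the $\rho$th power of that ideal is zero. So for each $a\in E'$ the component of $h$ in $A_b\otimes A_a$ is $y(b)\otimes1$. In other words, the image of $h$ in $A_b\otimes A$ belongs to $A_b\otimes A^{E'}$, and $\id\otimes e_{E'}$ maps it to $y(b)$.

Take $N$ and $c_\pi$ from the identity for $E'$. Let $(h_j,y_j)$, $j\in[N]$, be copies of $(h,y)$ in disjoint sets of variables, and set
\[
\Psi_b:=y_{[N]}+\sum_{\emptyset\neq G\subseteq[N]}\ \sum_{\pi\in\Pi(G)}c_\pi\,y_{[N]\setminus G}\prod_{F\in\pi}(\id\otimes L)(h_F)\in A.
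\]
The identity for $E'$ is multilinear, so it remains true after extending scalars from $\C$ to $A_b$. Applied to the images of the $h_j$, it gives $\Psi_b(b)=0$. Moreover, every monomial left in the expansion of $h$ contains some $v_i$. Hence $\Psi_b$ is $y_{[N]}$ plus a remainder, and in particular it belongs to $A^E$.

Now let $\Psi:=\prod_{b\notin E}\Psi_b$, again with disjoint sets of variables. Then $\Psi$ is the sum of a remainder and a single term $g_{F_0}e(g_{F_1})$ with $F_0\neq\emptyset$. It belongs to $A^E$ and its components outside $E$ vanish, so $\Psi=e(\Psi)\varepsilon_E$. Consequently,
\[
e(\Psi)-\frac1{p_E}L(\Psi)=0.
\]
Here $e(\Psi)$ is the value of $e$ at the product of all the variables, plus a remainder. Also, $L(\Psi)$ is a remainder, because $F_0\neq\emptyset$ and $L(1)=1$. All terms are scalars and $1/p_E\in\mathcal O$, so this identity has the form of Equation \ref{monic}.

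Finally, let $E=\emptyset$. We repeat the construction with the index $0$ omitted from Equation \ref{defh}, so that $y=g_1\cdots g_\rho$ and $e$ does not occur. Then $\Psi=\prod_{b\in[q]}\Psi_b$ is the product of all the variables plus a remainder, and all its components vanish. The required identity is $\Psi=0$.
\end{proof}

\begin{theorem}\label{integeridentity}
If the weights are admissible, there are $m\geq3$ and integers $a_\pi$ such that
\begin{equation}\label{identity}
L_{\one_m}=\sum_{\pi\in\Pi_m\setminus\{\one_m\}}a_\pi L_\pi\qquad\text{on }A^m.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Psi$ be the left side of Equation \ref{monic} for $E=\emptyset$, viewed as a formal polynomial over $\mathcal O$ in the symbols $g_i$ and $L(g_F)$. The Galois group acts on the coefficients of such polynomials. Put $\Theta:=\prod_\gamma\Psi^\gamma$, where $\gamma$ runs over the Galois group and the factors use disjoint sets of variables. Every conjugate $\Theta^\gamma$ has a copy of $\Psi$ among its factors, so it vanishes identically on $A$.

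Choose a $\Z$-basis $\omega_1=1,\omega_2,\ldots,\omega_r$ of $\mathcal O$, and write $\Theta=\sum_j\omega_j\Theta_j$, where the $\Theta_j$ have integer coefficients. Then $\sum_j\gamma(\omega_j)\Theta_j$ vanishes on $A$ for every $\gamma$. The matrix $(\gamma(\omega_j))$ is invertible, so $\Theta_1$ vanishes on $A$.

The polynomial $\Theta_1$ is the product of all its variables plus terms that contain a factor $L(g_F)$. With two new variables $g'$ and $g''$, the equation $L(g'g''\Theta_1)=0$ therefore has the desired form.
\end{proof}

\section{Construction of lower sets}\label{construction}

In this section $A$ is any finite-dimensional commutative unital $\C$-algebra, and $L$ is a linear functional with $L(1)=1$ that satisfies Equation \ref{identity} for some $m\geq3$ and integers $a_\pi$. Our goal is a lower set with $T[L]=0$. By Lemma \ref{cumulantform}, this means a relation among the $K_\sigma$ whose coefficients are $0$ or $1$ and increase with $\sigma$. We must thus remove both the signs and the multiplicities from Equation \ref{identity}.

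Substituting products of variables in Equation \ref{identity} allows us to split any block with at least $m$ elements. One splitting replaces a term by at most $C:=1+\sum|a_\pi|$ signed terms, each with more blocks. After at most $n$ rounds we obtain
\begin{equation}\label{reduction}
L_{\one_n}=\sum_{j=1}^J\eta_jL_{\pi_j},\qquad\eta_j\in\{-1,1\},\qquad J\leq C^n,
\end{equation}
where all blocks of the partitions $\pi_j$ have fewer than $m$ elements. Repetitions among the $\pi_j$ are allowed.

From now on the variables range over $A^\circ:=\ker L$, unless stated otherwise. Then $L_\pi$ and $K_\pi$ vanish if $\pi$ has a singleton block. Let $\Pi^*(X)$ be the set of partitions of $X$ without singletons, and $\Pi_n^*:=\Pi^*([n])$. We may assume that all the $\pi_j$ belong to $\Pi_n^*$.

A \emph{down-set} on $X$ is a set $D\subseteq\Pi^*(X)$ that contains every refinement in $\Pi^*(X)$ of each of its members. We attach to it the multilinear form
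\[
W(D):=\sum_{\sigma\in D}K_\sigma.
\]
For $\pi\in\Pi^*(X)$, the down-set $\langle\pi\rangle:=\{\sigma\in\Pi^*(X):\sigma\leq\pi\}$ has $W(\langle\pi\rangle)=L_\pi$. Unions of down-sets on $X$ are down-sets, and $W$ is additive on disjoint unions. If $D$ and $D'$ are down-sets on disjoint sets, then $D\times D':=\{\sigma\cup\sigma':\sigma\in D,\ \sigma'\in D'\}$ is a down-set, and $W(D\times D')=W(D)W(D')$.

To deal with the signs we need a relation with positive coefficients. We obtain it from the following theorem of Krivine \cite{Krivine}, see also \cite[Section 5.4]{Marshall}.

\begin{theorem}\label{krivine}
Let $B$ be a commutative $\Q$-algebra, and let $S\subseteq B$ contain $\Q_{\geq0}$ and be closed under sums and products. Suppose that $-1\notin S$, and that for every $b\in B$ there is an integer $N$ with $N+b\in S$. Then there is a unital ring homomorphism $B\to\R$ that is nonnegative on $S$.
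\end{theorem}

\begin{lemma}\label{positive}
Let $2\leq k<m$. There are down-sets $D_1,\ldots,D_\ell$ on a common nonempty set, not necessarily distinct, such that $\sum_iW(D_i)=0$ and $D_1=\langle\tau_0\rangle$ for a partition $\tau_0$ whose blocks all have size $k$.
\end{lemma}

\begin{proof}
Consider the polynomial functions $M_j(g):=L(g^j)$ on $A^\circ$, so that $M_0=1$ and $M_1=0$. Let $R=\bigoplus_nR_n$ be the $\Q$-algebra that they generate, graded by degree. By Equation \ref{reduction}, it is generated by $M_2,\ldots,M_{m-1}$. Let $\mathcal C_n\subseteq R_n$ consist of the nonnegative rational combinations of the functions $g\mapsto W(D)(g,\ldots,g)$, where $D$ is a down-set on $[n]$, and let $\mathcal C_0:=\Q_{\geq0}$. Then $M_n\in\mathcal C_n$ and $\mathcal C_n\mathcal C_{n'}\subseteq\mathcal C_{n+n'}$.

Put $d:=m\cdot m!$, and let $u\in\mathcal C_d$ be the sum of all monomials in $M_2,\ldots,M_{m-1}$ of degree $d$, where $M_i$ has degree $i$. We claim that
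\begin{equation}\label{claim}
-u^j\in\mathcal C_{jd}\quad\text{for some }j\geq1.
\end{equation}
This implies the lemma. Indeed, $M_k^{jd/k}$ is one of the monomials in the expansion of $u^j$, so the claim gives $-M_k^{jd/k}\in\mathcal C_{jd}$. After clearing denominators, we have a list of down-sets on $[jd]$, including a suitable $\langle\tau_0\rangle$, whose forms have a sum that vanishes on the diagonal. Replace each member of the list by all its images under the permutations of $[jd]$, counted with repetition. The sum becomes a symmetric multilinear form that vanishes on the diagonal, so it is zero.

Suppose that Equation \ref{claim} is false. Then $u\neq0$, and inside the field of rational functions on $A^\circ$ we may define
\[
B:=\bigcup_{j\geq0}u^{-j}R_{jd},\qquad S:=\bigcup_{j\geq0}u^{-j}\mathcal C_{jd}.
\]
Both unions are increasing. Hence $B$ is a $\Q$-algebra, $S$ is closed under sums and products, and $-1\notin S$.

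We check the remaining hypothesis of Theorem \ref{krivine}. A monomial in $M_2,\ldots,M_{m-1}$ of degree at least $d$ is divisible by some $M_i^{m!/i}$. For $j\geq2$, we can thus remove $m$ such factors from a monomial of degree $jd$, and their product has degree $d$. By induction, every monomial of degree $jd$ is a product of monomials $y$ of degree $d$. So $B$ is spanned over $\Q$ by the products $b$ of elements $y/u$. Both $y/u$ and $1-y/u$ belong to $S$. The identity $1-bb'=(1-b)+b(1-b')$ then shows that $b$ and $1-b$ belong to $S$ for every such product, and the hypothesis follows.

Let $\psi:B\to\R$ be given by Theorem \ref{krivine}. The rule $x\mapsto\psi(x/u^j)$, for $x\in R_{jd}$, defines a homomorphism on $\bigoplus_jR_{jd}$. Since $R$ is integral over this subring, it extends to a homomorphism $\omega:R\to\C$. By construction,
\begin{equation}\label{omega}
\omega(u)=1,\qquad\omega\geq0\ \text{ on every }\mathcal C_{jd}.
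\end{equation}
Equation \ref{reduction} shows that $|\omega(M_n)|$ grows at most exponentially. Therefore
\[
\Phi(z):=\sum_{n\geq0}\omega(M_n)\frac{z^n}{n!}
\]
is an entire function of exponential type, with $\Phi(0)=1$ and $\Phi'(0)=0$. For rational $t\in[1,2]$, the exponential formula gives, near zero,
\[
\Phi(z)^t=1+\sum_{n\geq2}\omega(c_n(t))\frac{z^n}{n!},\qquad c_n(t):=\sum_{\sigma\in\Pi_n^*}t^{|\sigma|}K_\sigma(g,\ldots,g)\in R_n.
\]
The coefficients $t^{|\sigma|}$ and $2^{|\sigma|}-t^{|\sigma|}$ are nonnegative and do not decrease when $\sigma$ is refined. Their superlevel sets are therefore down-sets, so $c_n(t)$ and $c_n(2)-c_n(t)$ belong to $\mathcal C_n$. It follows that $c_n(t)^d$ and $c_n(2)^d-c_n(t)^d$ belong to $\mathcal C_{nd}$. By Equation \ref{omega},
\[
|\omega(c_n(t))|\leq|\omega(c_n(2))|.
\]
Since $\Phi^2$ is entire, $\Phi^t$ extends to an entire function. Taking $t=1+1/j$, we see that the multiplicity of a zero of $\Phi$ would be divisible by every positive integer $j$. So $\Phi$ has no zeros. By Hadamard's factorization theorem, $\Phi(z)=e^{\lambda z}$, and $\lambda=\Phi'(0)=0$. Then $\omega(M_n)=0$ for all $n\geq1$, which contradicts $\omega(u)=1$.
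\end{proof}

The down-sets in Lemma \ref{positive} may overlap. We separate them by attaching labels that come from a vanishing Gram determinant.

\begin{lemma}\label{sign}
Let $2\leq k<m$. There are a partition $\tau_k$ with $N_k\geq3$ blocks, all of size $k$, and a down-set $Z_k$ on the same underlying set, such that
\[
W(Z_k)=-L_{\tau_k},\qquad Z_k\cap\langle\tau_k\rangle=\emptyset.
\]
\end{lemma}

\begin{proof}
Let $v:=1+\dim A$. Take points $i_1,\ldots,i_v$ and sets $G_1,\ldots,G_v$ of size $k-1$, all disjoint. For a permutation $w$ of $[v]$, let $\pi_w$ have the blocks $\{i_a\}\cup G_{w(a)}$. If $w(a)\neq w'(a)$, then $\{i_a\}$ is a block of every common refinement of $\pi_w$ and $\pi_{w'}$. Hence the down-sets $\langle\pi_w\rangle$ are pairwise disjoint.

Let $S^+$ and $S^-$ be their unions over the even and the odd permutations. Any $v$ elements of $A$ are linearly dependent, so
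\[
W(S^+)-W(S^-)=\det\big(L(g_{i_a}g_{G_b})\big)_{a,b=1}^v=0.
\]
Let $D_1,\ldots,D_\ell$ be as in Lemma \ref{positive}. On $\ell$ new disjoint copies of the set just used, form the $2^\ell$ products $S^\pm\times\ldots\times S^\pm$. They are pairwise disjoint and have the same form $W$. Choose $\ell$ of them, say $S_1,\ldots,S_\ell$. The down-sets $D_i\times S_i$ are pairwise disjoint, and
\[
\sum_iW(D_i\times S_i)=W(S_1)\sum_iW(D_i)=0.
\]
Furthermore, $D_1\times S_1$ is a disjoint union of down-sets $\langle\tau\rangle$, where each $\tau$ has at least $1+v\geq3$ blocks, all of size $k$. Let $\tau_k$ be one of these partitions. The union $Z_k$ of the other $\langle\tau\rangle$ and of the $D_i\times S_i$ with $i\geq2$ has the required properties.
\end{proof}

Applying Lemma \ref{sign} to many randomly chosen groups of blocks gives each term of Equation \ref{reduction} its sign, and at the same time moves the terms away from each other.

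\begin{theorem}\label{realization}
Let $A$ be a finite-dimensional commutative unital $\C$-algebra, and let $L$ be a linear functional with $L(1)=1$ that satisfies Equation \ref{identity} with integer coefficients. For every sufficiently large $n$ there is a lower set $T$, with $\Lambda_n^n\subseteq T\subseteq\Pi_n$, such that $T[L]=0$ on $A^n$.
\end{theorem}

\begin{proof}
Put $N:=\max_kN_k$ and $t_0:=\lfloor n/(m^2N)\rfloor-1$, and assume that $t_0\geq2$. We attach a random down-set $D_j$ on $[n]$ to each term of Equation \ref{reduction}, independently for different $j$.

The partition $\pi_j$ has at least $n/m$ blocks, so at least $n/m^2$ of them have the same size $k$. Choose $t\in\{t_0,t_0+1\}$ with $(-1)^t=\eta_j$, and fix $tN_k$ blocks of size $k$. Place them, uniformly at random, in the cells of an array with $t$ rows and $N_k$ columns. Identify the blocks in each row with those of $\tau_k$ by any fixed rule, and put a copy of $Z_k$ on their union. Let $D_j$ be the product of these $t$ copies and of the down-sets $\Pi^*(F)$, where $F$ runs over the unused blocks of $\pi_j$. For every outcome,
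\begin{equation}\label{weightDj}
W(D_j)=(-1)^tL_{\pi_j}=\eta_jL_{\pi_j}.
\end{equation}
All members of $D_j$ refine one partition, whose blocks have at most $mN<n$ elements. Hence $|D_j|\leq(mN)^n$ and $\one_n\notin D_j$.

We next bound the probability that a fixed partition $\sigma$ belongs to $D_j$. Suppose that it does so for at least one placement. Since $Z_k\cap\langle\tau_k\rangle=\emptyset$, each row of that placement contains two blocks of $\pi_j$ that meet a common block of $\sigma$. Fix the resulting $t$ disjoint pairs. In every placement for which $\sigma\in D_j$, the two members of each pair must lie in the same row.

Reveal the positions of these pairs one block at a time. When the second member of a pair is placed, at least $t(N_k-2)$ cells are free, and at most $N_k-1$ of them lie in the row of the first member. As $N_k\geq3$,
\[
\Pr(\sigma\in D_j)\leq\Big(\frac{N_k-1}{t(N_k-2)}\Big)^t\leq\Big(\frac2{t_0}\Big)^{t_0}.
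\]
By independence, the probability that two of the $D_j$ intersect is at most
\[
C^{2n}(mN)^n(2/t_0)^{t_0}.
\]
This tends to zero, because $t_0$ grows linearly with $n$.

For large $n$ we can therefore take the $D_j$ pairwise disjoint. By Equations \ref{reduction} and \ref{weightDj}, their union $D$ satisfies $W(D)=L_{\one_n}=W(\Pi_n^*)$. Define $T:=D\cup\Lambda_n^n$. A refinement of a member of $D$ either has a singleton or belongs to $D$, so $T$ is a lower set. Since $\one_n\notin D$, Lemma \ref{cumulantform} gives
\[
T[L]=\sum_{\sigma\in\Pi_n^*\setminus D}K_\sigma\qquad\text{on }A^n.
\]
On $(A^\circ)^n$ this equals $W(\Pi_n^*)-W(D)=0$. Only cumulants of order at least two occur in the sum, so replacing each $g_i$ by $g_i-L(g_i)$ does not change it. Thus it vanishes on all of $A^n$.
\end{proof}

\section{Radial characteristic functions and Gaussian scale mixtures}\label{radial}

We can now describe all continuous normalized solutions of the radial interaction equations.

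\begin{theorem}\label{main}
Let $\varphi:[0,\infty)\to\C$ be continuous with $\varphi(0)=1$. The following are equivalent:
\begin{enumerate}
\item[$(i)$] There are $n\geq2$ and a lower set $T\subseteq\Pi_n$ for which Equation \ref{radialeq} holds.
\item[$(ii)$] We have $\varphi(s)=\sum_{a=1}^qQ_a(s)e^{-r_as}$, with distinct $r_a\in\C$ and nonzero polynomials $Q_a$, and the weights $Q_1(0),\ldots,Q_q(0)$ are admissible.
\end{enumerate}
If $(ii)$ holds, such a lower set exists for all sufficiently large $n$. It can be chosen to contain $\Lambda_n^n$ and to be independent of the exponents $r_a$.
\end{theorem}

\begin{proof}
Lemma \ref{isexppol} and Theorem \ref{necessary} show that $(i)$ implies $(ii)$. Conversely, if $(ii)$ holds, then Theorems \ref{integeridentity} and \ref{realization} apply to the pair in Equation \ref{model}, which does not depend on the $r_a$. Lemma \ref{translation} then gives $(i)$.
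\end{proof}

Let $\nu$ be a probability measure on $[0,\infty)$. The mixture $P_\nu^n$ has characteristic function $\varphi(\|t\|^2)$, where $\varphi(s)=\int e^{-rs}\,d\nu(r)$. If $P_\nu^n$ factorizes along a partition other than $\one_n$, then two of its coordinates are independent. This gives $\varphi(s+s')=\varphi(s)\varphi(s')$, so $\nu$ is a point mass. All other scale mixtures are therefore indecomposable.

\begin{corollary}\label{mixtures}
There are $n\geq2$ and a lower set $T\subseteq\Pi_n$ with $T[P_\nu^n]=0$ if and only if $\nu$ has finite support and the masses of its atoms are admissible. If $\nu$ has $q$ atoms, every such $n$ satisfies $n\geq2q-1$.
\end{corollary}

\begin{proof}
By Theorems \ref{main} and \ref{necessary}, it is enough to show that $\nu$ has finite support when $\varphi$ is an exponential polynomial. In that case the sequence $\varphi(j)$ satisfies a linear recurrence. So there is a nonzero polynomial $f$ with $\int e^{-rj}f(e^{-r})\,d\nu(r)=0$ for all integers $j\geq0$. Then $\int|f(e^{-r})|^2\,d\nu(r)=0$, and the support of $\nu$ is finite.
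\end{proof}

In particular, the growth hypothesis in \cite[Theorem 7.3]{Guella} is not needed. For instance, the next statement covers the bounded functions $1-e^{-s}$ and $s/(1+s)$.

\begin{corollary}\label{bernstein}
Let $\beta$ be a Bernstein function, continuous on $[0,\infty)$ and with $\beta(0)=0$, and let $T\subseteq\Pi_n$ be a lower set, $n\geq2$. The distribution $P$ with characteristic function $e^{-\beta(\|t\|^2)}$ satisfies $T[P]=0$ if and only if $\beta$ is linear.
\end{corollary}

\begin{proof}
If $\beta$ is linear, then $P_\pi=P$ for all $\pi$, and Equation \ref{mobius} gives $T[P]=0$. Suppose that it is not linear. For each $j\geq1$, the function $e^{-\beta/j}$ is the Laplace transform of a probability measure $\nu_j$, see \cite[Chapters 1 and 3]{Schilling}, and $\nu_j$ is not a point mass. The support of $\nu_1=\nu_j^{*j}$ has at least $j+1$ points for every $j$, so it is infinite. Corollary \ref{mixtures} now applies to $P=P_{\nu_1}^n$.
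\end{proof}

As seen in the proof of Theorem \ref{necessary}, the only positive rational admissible weights are $(1)$ and $(1/2,1/2)$. There are many irrational ones. For example, let $\alpha:=2\cos(3\pi/7)$, a root of $x^3-x^2-2x+1$. This polynomial takes the values $\pm1$ at $0$, $1$ and $-1$, so $\alpha$, $1-\alpha$ and $1+\alpha$ are algebraic units. The weights
\[
(\alpha,\ \alpha^2,\ \alpha(1-\alpha^2))\approx(0.445,\ 0.198,\ 0.357)
\]
add up to one, and their sums in pairs are $\alpha(1+\alpha)$, $1-\alpha^2$ and $1-\alpha$. They are therefore admissible.

\begin{corollary}\label{dense}
For every $q\geq2$, the positive admissible weights are dense in the simplex of probability vectors of length $q$. Consequently, there are indecomposable scale mixtures with exactly $q$ components, and any prescribed distinct variances, that have zero interaction for some lower set in some dimension. As $q$ varies, their mixing measures are weakly dense among the probability measures on $[0,\infty)$.
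\end{corollary}

\begin{proof}
Fix a probability vector $(w_1,\ldots,w_q)$ with positive entries. The polynomial $x^j+cx^{j-1}$ takes the value $(1+2c)/2^j$ at $1/2$. So we can choose monic $f_1,\ldots,f_q\in\Z[x]$, of distinct degrees, with $f_a(1/2)$ positive and as close to $w_a$ as we wish. For $E\neq\emptyset$, the polynomial $f_E:=\sum_{a\in E}f_a$ is monic and positive near $1/2$. For a positive integer $M$, consider the monic integer polynomial
\[
H_M(x):=\big(x^2+M(2x-1)\big)\prod_{E\neq\emptyset}f_E(x)-1.
\]
Given a small $\delta>0$, it changes sign on $[1/2-\delta,1/2+\delta]$ when $M$ is large. Let $\alpha$ be a root in this interval. Then $\alpha$ is an algebraic integer, and $H_M(\alpha)=0$ shows that every $f_E(\alpha)$ is a unit. The weights $p_a:=f_a(\alpha)/f_{[q]}(\alpha)$ are positive, admissible and close to $w_a$.

The remaining assertions follow from Corollary \ref{mixtures} and the weak density of the finitely supported measures with at least two atoms.
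\end{proof}

The two classical lattices cannot replace the construction of Section \ref{construction}, because they admit at most two components. Let $b_n(p)$ be the $n$th cumulant of a Bernoulli variable with mean $p$. These polynomials satisfy $b_1=p$ and $b_{n+1}=p(1-p)b_n'$. By induction and Rolle's theorem, for $n\geq2$ the polynomial $b_n$ has degree $n$ and $n$ simple roots in $[0,1]$. Exactly $n-2$ of them lie in $(0,1)$, and none of these is a root of $b_{n-1}$.

\begin{theorem}\label{classical}
Let $n\geq2$ and suppose that $\nu$ is not a point mass.
\begin{enumerate}
\item[$(i)$] The Lancaster interaction of $P_\nu^n$ vanishes if and only if $n$ is odd and $\nu$ consists of two atoms of mass $1/2$.
\item[$(ii)$] The Streitberg interaction of $P_\nu^n$ vanishes if and only if $\nu$ consists of two atoms, of masses $p$ and $1-p$, with $b_n(p)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
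By Corollary \ref{mixtures} we may assume that $\nu$ consists of $q\geq2$ atoms, so that $A=\C^q$. In both cases $T[L]$ is a symmetric form, and it vanishes if and only if it vanishes on the diagonal. By Lemma \ref{cumulantform}, its value at $(g,\ldots,g)$ is $L((g-L(g))^n)$ in case $(i)$, and the $n$th cumulant of $g$ in case $(ii)$. If $q=2$, every $g$ is an affine function of $\varepsilon_{\{1\}}$, so it suffices to test this element.

In case $(i)$, the value at $g=\varepsilon_{\{a\}}$ is
\[
p_a(1-p_a)\big[(1-p_a)^{n-1}-(-p_a)^{n-1}\big].
\]
It vanishes exactly when $n$ is odd and $p_a=1/2$, which proves $(i)$.

In case $(ii)$, the value at $\varepsilon_{\{1\}}$ is $b_n(p_1)$, and it remains to exclude $q\geq3$. Put $E:=\{1,2\}$, $p:=p_E\in(0,1)$ and $h:=p_2\varepsilon_{\{1\}}-p_1\varepsilon_{\{2\}}$. Then $L(h)=0$ and $c:=L(h^2)/(2p)>0$. Hence $L(e^{x\varepsilon_E+yh})=1-p+pe^{x+\gamma(y)}$, where $\gamma(y)=cy^2+O(y^3)$, and
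\[
\log L(e^{x\varepsilon_E+yh})=\sum_{j\geq1}b_j(p)\frac{(x+\gamma(y))^j}{j!}.
\]
If the interaction vanishes, so does the homogeneous part of degree $n$ of this series. The coefficients of $x^n$ and $x^{n-2}y^2$ give $b_n(p)=b_{n-1}(p)=0$, which is impossible.
\end{proof}

In particular, the bound $n\geq2q-1$ is attained for $q=2$.

Finally, nonconstant polynomials $Q_a$ in Theorem \ref{main} do occur for probability measures. For $0<c\leq1/6$, the function $(1-c\|t\|^2)e^{-\|t\|^2/2}$ is the characteristic function of the measure on $\R^6$ with density $1-6c+c\|x\|^2$ with respect to $N(0,I_6)$. Here $A=\C[x]/(x^2)$, the space $A^\circ$ is spanned by $g=x+c$, and $L(g^j)=(1-j)c^j$. Let $T$ consist of $\Lambda_6^6$ and any five of the fifteen partitions into pairs. Then
\[
T[L](g,\ldots,g)=L(g^6)-5L(g^2)^3=0.
\]
Since $T[L]$ is unchanged by centering its arguments, this measure has zero interaction.

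\end{document}
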